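# Unfolding ranks meet computational limits: optimal polynomial-time rates for tensor learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation and learning of a tensor whose unfoldings have bounded ranks. The dimensions and ranks may be heterogeneous, and any family of unfoldings may be constrained, so the Tucker, tensor train and hierarchical formats are special cases. We show that one explicit quantity $\Psi$ governs all these problems. A polynomial-time estimator that is not told the ranks has squared error $\tilde O(\Psi/T)$ from $T$ samples. For any convex Lipschitz loss and any fixed accuracy, $\tilde O(\Psi)$ examples suffice for agnostic learning. Neither result needs incoherence, a bound on a condition number, or moments beyond the second. Under the noisy XOR conjecture, no polynomial-time method improves on $\Psi$ by a polynomial factor, for any polynomially related dimensions and ranks. For multilinear multitask learning with an $n\times n\times n$ tensor of rank $(r,r,r)$, we have $\Psi\asymp rn^{3/2}+r^3$, whereas the guarantee for the scaled latent trace norm is $rn^2$.

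## 1 Introduction

In multilinear multitask learning (MLMTL) [2], each task has several indices and a linear predictor, and the predictors together form a tensor. One response model for each drug and cell type, for instance, gives a *features × drugs × cell types* tensor. If some of its unfoldings have low rank, we may hope to impute predictors for tasks that were never observed. The basic question is how many examples an efficient learner needs, given the dimensions and the ranks.

Wimalawarne, Sugiyama and Tomioka [1] stressed that both are usually heterogeneous, and that the location of the low rank is unknown. Their scaled latent trace norm performs as well as the best single mode. It does not gain from several modes at once. Later methods gain more under additional assumptions (Section 2.1). To our knowledge, the best polynomial-time rate was not known for general dimensions and growing ranks, even in the Tucker format.

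Table 1: Mean squared error per entry in denoising with unit noise, up to logarithms. Here $N=\prod_k n_k\ge\max_k n_k^2$.

| | Latent trace norm [4] | Scaled latent trace norm [1] | This paper |
|---|---|---|---|
| Multilinear rank $(r_1,\dots,r_K)$ | $\min_k r_k/\min_k n_k$ | $\min_k (r_k/n_k)$ | $\Psi/N$, see (2) |
| $n\times n\times n$, rank $(r,r,r)$ | $r/n$ | $r/n$ | $r/n^{3/2}+(r/n)^3$ |

We determine this rate for rank bounds on an arbitrary family of unfoldings. Theorems 1 and 2 give algorithms that adapt to the unknown ranks. Theorem 3 gives a matching lower bound, conditional on the noisy XOR conjecture. The hard instance is always a sum of random rank-one tensors inside a smaller box, and $\Psi$ is the cost of the worst box.

The algorithm repeatedly shrinks the box. The natural way to do this is to replace one side of an unfolding by its column space, as in sequential truncation [20]. That step merges modes, and so destroys the constraints on unfoldings that separate them. We use the column space only to remove noise. We then shrink the box by random maps that each act on a single mode, which raise the rank of no unfolding.

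## 2 Rank profiles and their denoising performance

Fix $K\ge2$ and dimensions $n_1,\dots,n_K$ with product $N\ge2$. For a nonempty proper subset $I\subset[K]$, put $n_I=\prod_{k\in I}n_k$, and let $W_{(I)}$ be the $n_I\times n_{I^c}$ unfolding of a tensor $W$. A *rank profile* $\mathbf r$ is a family of positive integers $r_I=r_{I^c}$. We write
$$\mathcal T(\mathbf r)=\{W:\operatorname{rank}W_{(I)}\le r_I\text{ for all }I\}.$$
An unfolding is left unconstrained by taking $r_I=N$.

Constants $C$ depend only on $K$. The symbols $\Gamma,\Gamma_1,\Gamma_2$ denote factors between $1$ and $C(\log 2N)^C$, and $\tilde O$ hides such a factor. We treat singular value decompositions and semidefinite programs as exactly solvable in polynomial time.

### 2.1 Existing rates for tensors

The bounds for the overlapped and latent trace norms [3, 4], the scaled norm [1] and the square unfolding [5] are at best those of one matrix problem. For rank one, spectral methods reach the scale $\sqrt N$ [6]. Under conditions on singular values or incoherence, iterative methods recover Tucker and tensor train models [10–13]. Zhang and Xia [10] also prove hardness at fixed rank.

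For agnostic completion at order three, Barak and Moitra [7] use $\tilde O(r_*^2n^{3/2})$ entries, where $r_*$ is an incoherent nuclear norm. Foster and Risteski [8] obtain the rate $\tilde O(r^2n^{3/2}/T)$ against orthogonally decomposable tensors.

The closest result is due to Montanari and Sun [9]. They complete a symmetric tensor whose balanced unfolding has rank $r$ with relative error $\tilde O((rn^{K/2}/T)^{1/3})$, up to spikiness and conditioning factors. For odd $K\ge5$ they require $r\le n^{K/2-1}$. They suggest that both the error bound and the rank condition are suboptimal.

### 2.2 A new rate

A *box* is an integer vector $\mathbf m$ with $1\le m_k\le n_k$. Its volume is $M=\prod_k m_k$. A set $I$ is *binding* in $\mathbf m$ if $\min(m_I,m_{I^c})>r_I$. Let $R(\mathbf m)$ be the smallest $r_I$ over binding sets, or $\sqrt M$ if there is none. In both cases $R(\mathbf m)\le\sqrt M$. Define
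$$\Psi(\mathbf r)=\max_{\mathbf m}\ R(\mathbf m)\sqrt M. \tag{1}$$
We write $\Psi(W)$ for the value at the profile $r_I=\max(1,\operatorname{rank}W_{(I)})$. The following properties are proved in Appendix A.

**Lemma 1.**

*(a) $\Psi$ is nondecreasing and $\sqrt N\le\Psi\le N$. Moreover, $\Psi(\mathbf r)\le r_I\max(n_I,n_{I^c})$ for every $I$, and $\Psi(h\mathbf r)\le(2h)^K\Psi(\mathbf r)$ for integers $h\ge1$.*

*(b) Let $K\ge3$ and constrain only the single modes, with $r_1\le\dots\le r_K\le r_1\cdots r_{K-1}$ and $r_k\le n_k$. Within a factor of two,*
$$\Psi\asymp\max\Big\{\prod_k r_k,\ \ \max_k n_kr_k,\ \ \max_j\, r_j\sqrt{r_1\cdots r_{j-1}\,n_j\cdots n_K}\Big\}. \tag{2}$$

*(c) The values of $\Psi$ in Table 2 hold up to constants.*

Table 2: Equal dimensions $n$, order $K\ge3$, and a common rank bound $r$. Here $a=\lfloor K/2\rfloor$.

| Constrained unfoldings | Best one of them alone | $\Psi$ |
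|---|---|---|
| Single modes (Tucker), $r\le n$ | $rn^{K-1}$ | $rn^{K/2}+r^K$ |
| Sets $\{1,\dots,k\}$ (tensor train), $r<n$ | $rn^{K-a}$ | $rn^{K/2}+r^2n$ |
| All sets of $a$ modes, $r<n^a$ | $rn^{K-a}$ | $rn^{K/2}+r^{K/a}$ |

Our first theorem is stated for mean estimation, which covers several observation models at once. Its proof is in Appendix E.

**Theorem 1.** *Let $Z_1,\dots,Z_T$ be i.i.d. tensors with mean $G$ and $\operatorname{Var}\langle Z_1,A\rangle\le\sigma^2\|A\|_F^2$ for all $A$. There are a factor $\Gamma$ and a polynomial-time estimator, given only the sample and $\sigma>0$, such that with probability at least $0.9$,*
$$\|\hat G-G\|_F^2\le C\inf_{W:\ \Gamma\Psi(W)\le T}\Big(\|W-G\|_F^2+\frac{\sigma^2\,\Gamma\,\Psi(W)}{T}\Big).$$

**Corollary 1** (Denoising and completion). *The following bounds are attained in polynomial time, with probability at least $0.9$, for every $W^*$.*

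*(a) From $Y=W^*+\sigma E$ with $E$ standard Gaussian, $\|\hat W-W^*\|_F^2=\tilde O(\sigma^2\Psi(W^*))$.*

*(b) From $T$ independent pairs $(i,y)$, where $i$ is a uniform entry, $\mathbb E[y\mid i]=W^*_i$ and $\mathbb E[y^2\mid i]\le B^2$, we have $\|\hat W-W^*\|_F^2/N=\tilde O(B^2\Psi(W^*)/T)$.*

*Proof.* For (a), draw $T=\lceil\Gamma N\rceil$ standard Gaussian tensors $E_t$ with average $\bar E$. The tensors $Y+\sigma\sqrt T(E_t-\bar E)$ are i.i.d. with mean $W^*$ and covariance $\sigma^2T$ times the identity. For (b), use $Z=Nye_i$, whose variance parameter is at most $NB^2$, and clip the output to $[-B,B]$. If $T<\Gamma\Psi(W^*)$, clipping alone gives the bound. □

The first two terms of (2) are the usual parameter count, and the third is the cost of computation. It orders the modes by absolute rank, not by rank relative to dimension.

The last row of Table 2 contains the symmetric tensors of [9]. Corollary 1 improves their exponent from $1/3$ to $1/2$ and removes the conditioning factor. For odd $K$, it keeps the sample size $rn^{K/2}$ up to $r=n^{K/2-K/(K+1)}$. Beyond that point, the free entries of a cube of side $r^{1/a}$ dominate.

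This row also shows the value of unfoldings that do not fit on a common tree. For $K=5$ and $r=n^{5/3}$, it gives $\Psi\asymp n^{25/6}$. A tree contains at most two of the ten constraints, and those leave order $r^2n=n^{26/6}$ free parameters.

### 2.3 A new norm

For a tensor on any box, define a weighted overlapped norm
$$\|W\|_{\mathbf r}=\max\Big\{\|W\|_F,\ \max_I\frac{\|W_{(I)}\|_{\rm tr}}{\sqrt{r_I}}\Big\}.$$
It equals $\|W\|_F$ on $\mathcal T(\mathbf r)$ and never exceeds $N^{1/4}\|W\|_F$. Its dual satisfies
$$N^{-1/4}\|G\|_F\le\|G\|_{\mathbf r^*}\le\|G\|_F,\qquad \|G\|_{\mathbf r^*}^2\le4\sum_{i\le r_I}\sigma_i^2(G_{(I)})\ \text{ for every }I. \tag{3}$$
For the last inequality, pair the top $r_I$ singular components with the Frobenius norm and the remainder with the trace norm.

To handle unknown ranks, we take a latent combination of these norms. Let $\mathcal R$ be the set of profiles whose entries are powers of two not exceeding $2N$, so that $|\mathcal R|=\tilde O(1)$. Given a budget $\psi\ge\min_{\mathbf r}\Psi(\mathbf r)$, let $\mathcal R_\psi=\{\mathbf r\in\mathcal R:\Psi(\mathbf r)\le4^K\psi\}$, and define
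$$\|W\|_\psi=\inf_{\sum W^{(\mathbf r)}=W}\ \sum_{\mathbf r\in\mathcal R_\psi}\|W^{(\mathbf r)}\|_{\mathbf r},\qquad \|G\|_{\psi^*}=\max_{\mathbf r\in\mathcal R_\psi}\|G\|_{\mathbf r^*}.$$
Projection onto a ball of this norm is a semidefinite program of polynomial size. We always have $\|W\|_\psi\ge\|W\|_F$. Equality holds if $\Psi(W)\le\psi$, by rounding the ranks up and applying Lemma 1(a).

## 3 Theory for agnostic tensor learning

Let $(X,y)$ be a random example with
$$\mathbb E\langle X,A\rangle^2\le\|A\|_F^2\quad\text{for all tensors }A. \tag{4}$$
Let $\ell(\cdot,y)$ be convex and $\Lambda$-Lipschitz, with computable subgradients and $\mathbb E|\ell(0,y)|<\infty$. The risk is $L(W)=\mathbb E\,\ell(\langle X,W\rangle,y)$. We assume nothing else about the labels.

We minimize $L$ using gradients that are denoised in the dual norm. Throughout, $Z$ is a random tensor satisfying
$$\mathbb EZ=G,\qquad\|G\|_F\le1,\qquad \mathbb E\langle Z,A\rangle^2\le\tau^2\|A\|_F^2\ \text{ for all }A, \tag{5}$$
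with $\tau\ge1$ known. A *batch* consists of $b$ fresh copies of $Z$, and $v=\tau^2/b$. A *contraction* is a linear map that does not increase the Frobenius norm. Contractions preserve (5).

The first lemma finds the important part of the column space of a wide matrix. The scale $\sqrt{pq}$ is familiar from [6, 9]. Here $G$ need not have low rank, and the noise may be correlated and heavy-tailed.

**Lemma 2.** *Let $Z$ be a $p\times q$ matrix satisfying (5), with $p\le q$, and let $1\le r\le s$ be integers. From two batches one can compute an orthogonal projector $\Pi$ of rank at most $2s$ such that*
$$\mathbb E\sum_{i\le r}\sigma_i^2(G-\Pi G)\le C\Big(\frac rs+vs\sqrt{pq}\,\log 2p\Big).$$

The next lemma is the main step. It converts a subspace on a group of modes into a small box, while preserving correlation with tensors that obey all the rank constraints.

**Lemma 3.** *Let $\mathbf m$ be a box, and let $\Pi$ be an orthogonal projector on $\mathbb R^{m_I}$ of rank at most $s$, where $s\ge1$. Given $\Pi$, one can draw in polynomial time a box $\mathbf m'\le\mathbf m$ with $m'_I\le2^{|I|}s$, and a contraction $\Phi$ from tensors on $\mathbf m$ to tensors on $\mathbf m'$, such that*
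$$\|G\|_{\mathbf r^*}^2\le\Gamma_1\,\mathbb E\|\Phi G\|_{\mathbf r^*}^2$$
*for every profile $\mathbf r$ and every $G$ with $\Pi G_{(I)}=G_{(I)}$.*

We alternate these two lemmas until no constraint is binding. An energy increment argument, as in weak regularity [17], then removes the multiplicative loss.

**Lemma 4.** *Under (5), for $0<\epsilon\le1$, a polynomial-time algorithm uses $\tilde O(\tau^2\psi\,\epsilon^{-2K-6})$ samples and returns $\hat G$ with $\mathbb E\|\hat G-G\|_{\psi^*}^2\le\epsilon^2$ and $\mathbb E\|\hat G\|_F^2\le2$.*

These lemmas are proved in Appendices B–D. Projected gradient descent now gives our second theorem (Appendix F).

**Theorem 2.** *Assume (4). Given $B$, $\psi$ and $0<\epsilon\le1$, a polynomial-time algorithm uses $\tilde O(\psi\,\epsilon^{-2K-8})$ examples and returns $\hat W$ with $\|\hat W\|_\psi\le B$ and*
$$\mathbb EL(\hat W)\le\min_{\|W\|_\psi\le B}L(W)+\epsilon\Lambda B.$$
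*In particular, it competes with every $W$ that has $\|W\|_F\le B$ and $\Psi(W)\le\psi$, and with all convex combinations of such tensors.*

**Corollary 2** (MLMTL). *Suppose each example independently draws a uniform task $(p,q)\in[P]\times[Q]$ and then a pair $(x,y)$ from that task, with $\mathbb E[xx^\top\mid p,q]\preceq(\kappa/d)I_d$. Then $\tilde O(\psi\,\epsilon^{-14})$ examples give, in polynomial time, expected excess risk at most $\epsilon\Lambda B\sqrt\kappa$ against every $W^*$ with $\|W^*\|_\infty\le B$ and $\Psi(W^*)\le\psi$.*

*Proof.* The tensor $X=\sqrt{dPQ/\kappa}\;x\otimes e_p\otimes e_q$ satisfies (4). The rescaled comparator $\sqrt{\kappa/(dPQ)}\,W^*$ has Frobenius norm at most $B\sqrt\kappa$. □

This is the setting of [1] with one example per drawn task. For $d=P=Q=n$, the bound in [1] asks for more examples than there are tasks. For fixed $\epsilon$ and ranks at most $n^{0.49}$, Corollary 2 succeeds while almost every task has no example.

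The dependence on $\epsilon$ is sharper for the squared loss with isotropic $X$ and $\mathbb E[y^2\mid X]\le\sigma^2$. The excess risk is then $\|\hat W-G\|_F^2$, where $G=\mathbb E[yX]$. Theorem 1 with $Z=yX$ bounds it by $\tilde O(\sigma^2\Psi(G)/T)$ once $T\ge\Gamma\Psi(G)$.

## 4 Lower bounds

A *spike* on $[w]^k$ is a tensor $S=u_1\otimes\dots\otimes u_k$ with independent uniform $u_j\in\{\pm1\}^w$.

**Hypothesis** (Noisy XOR). *Fix $k\ge3$ and $\alpha,\beta>0$ with $\alpha-2\beta<k/2$, and let $\delta=w^{-\beta}$. In neither of the following models can a polynomial-time test distinguish the data from the case $\delta=0$ with error tending to zero as $w\to\infty$.*

*(a) We observe $w^\alpha$ independent pairs $(i,z)$, where $i$ is uniform in $[w]^k$ and $z\in\{\pm1\}$ has mean $\delta S_i$.*

*(b) We have $\alpha=k$ and observe $\delta S$ plus standard Gaussian noise.*

For $\alpha\le k$, part (a) is the $k$-partite form of the standard conjecture, as stated by Bresler and Harbuzova [14, Believed Hardness 2.1]. One passes to this form by dividing the variables into $k$ groups and keeping the equations that meet every group. Part (b) is tensor PCA, which is the endpoint of the same conjecture [14, Proposition 1.1]. For $\alpha>k$, part (a) follows from (b) by making independent weaker copies, as in Corollary 1, and taking signs.

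**Theorem 3.** *Fix integers $a_j\ge1$ and $b_I=b_{I^c}\ge0$, a rational $t>0$, and $\eta>0$. Let $n_j=n^{a_j}$, $r_I=n^{b_I}$, $T=\lfloor n^t\rfloor$ and $\Psi=\Psi(\mathbf r)$. Under the Hypothesis, no polynomial-time algorithm achieves any one of the following with probability $0.9$, for all large $n$ and all $W^*\in\mathcal T(\mathbf r)$ with $\|W^*\|_\infty\le1$.*

*(i) Error $\|\hat W-W^*\|_F^2\le n^{-\eta}\Psi$ in denoising with $\sigma=1$.*

*(ii) Error $\|\hat W-W^*\|_F^2/N\le n^{-\eta}\min(1,\Psi/T)$ in completion from $T$ labels $y\in\{\pm1\}$.*

*(iii) Excess risk at most $n^{-\eta}\min(1,\sqrt{\Psi/T})$ for the absolute loss in the model of (ii), relative to the best $W\in\mathcal T(\mathbf r)$ with $\|W\|_\infty\le1$.*

*The output may have any rank.*

The proof is in Appendix G. Parts (i) and (ii) match Corollary 1. Part (iii) excludes a sample bound $\Psi N^{-c}\epsilon^{-c'}$ in Theorem 2, for any constants $c,c'>0$. It also applies to MLMTL, since completion is the case in which $x$ is a random coordinate vector.

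## 5 Discussion

Under the noisy XOR conjecture, formula (1) determines how much an efficient learner can gain from any collection of low-rank unfoldings. It also shows when efficiency has no cost. For the Tucker format with equal sizes and $K\ge3$, the parameter count is attained exactly when $r\gtrsim n^{K/(2K-2)}$, up to subpolynomial factors.

The results have several limits. The powers of the logarithm grow exponentially with $K$, and we make no claim of practical efficiency. Theorem 2 is sharp in the dimensions and ranks, but we have not found its best dependence on $\epsilon$, so the bound of [1] can be better when $\epsilon$ is very small. The lower bound concerns independent samples, and designed sampling can avoid it [23]. Finally, structure that no unfolding detects, such as overcomplete CP rank, is outside this theory.

## A Proof of Lemma 1

**(a)** A binding set has $r_I<\sqrt M$, so raising a rank cannot lower $R(\mathbf m)$. The full box gives $\Psi\ge\sqrt N$, and $R(\mathbf m)\le\sqrt M$ gives $\Psi\le N$. If $I$ is binding, then $R(\mathbf m)\sqrt M\le r_I\sqrt N\le r_I\max(n_I,n_{I^c})$. Otherwise $M\le r_I\max(n_I,n_{I^c})$.

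Let $\mathbf m$ attain $\Psi(h\mathbf r)$, and put $m'_k=\max(1,\lfloor m_k/h\rfloor)\ge m_k/(2h)$. For every $I$, either $m'_I=1$ or $m'_I\le m_I/h$. Hence a set that is binding in $\mathbf m'$ for $\mathbf r$ is binding in $\mathbf m$ for $h\mathbf r$. If such a set exists, then $\Psi(h\mathbf r)\le h(2h)^{K/2}\Psi(\mathbf r)\le(2h)^K\Psi(\mathbf r)$. Otherwise $\Psi(h\mathbf r)\le M\le(2h)^KM'\le(2h)^K\Psi(\mathbf r)$.

**(b)** Take any box. If $M/m_k\le r_k$ for some $k$, then $M\le n_kr_k$. If $m_k\le r_k$ for all $k$, then $M\le\prod_k r_k$. In the remaining case, the first $j$ with $m_j>r_j$ is binding, and $M\le r_1\cdots r_{j-1}n_j\cdots n_K$. This proves the upper bound.

For the lower bound, the box $(r_1,\dots,r_K)$ gives the first term of (2). The box $(r_1,\dots,r_{j-1},n_j,\dots,n_K)$ has $R\ge\min(r_j,\sqrt M)=r_j$, which gives the third. For the second, take $m_k=n_k$ and choose the other sides $m_l\le r_l$ with product in $[r_k/2,r_k]$. This is possible because raising one side by one at most doubles the product. No set is binding in this box.

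**(c)** The first row follows from (b). In the other rows, a box with a binding set has value at most $rn^{K/2}$, and the full box attains this. It remains to consider boxes with no binding set.

For tensor trains, either $M\le r$ or there is a first $k$ with $m_1\cdots m_k>r$. The products of the sides before and after $k$ are then at most $r$, so $M\le r^2n$. The box $(r,n,r,1,\dots,1)$ attains this value.

In the last row, if $m_{I^c}\le r$ for some $|I|=a$, then $M\le rn^a$. Otherwise $m_I\le r$ for all $|I|=a$, and multiplying these inequalities gives $M\le r^{K/a}$. The cube of side $\lfloor r^{1/a}\rfloor$ attains this up to a constant. □

## B Proof of Lemma 2

We use the following bound of Minsker [15]. Let $Y_1,\dots,Y_b$ be i.i.d. symmetric $D\times D$ matrices with $\|\mathbb EY_1^2\|_{\rm op}\le\omega$, and let $\phi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$. For $\theta,t>0$,
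$$\Pr\Big\{\Big\|\frac1{b\theta}\sum_j\phi(\theta Y_j)-\mathbb EY_1\Big\|_{\rm op}\ge t\Big\}\le2D\,e^{-b\theta t+b\theta^2\omega/2}.$$
With $\theta^2=\log(2D)/(b\omega)$, the mean squared error in operator norm is at most $C\omega\log(2D)/b$. Nonsymmetric matrices are handled by symmetric dilation.

**The estimator.** Assume $2s<p$, since otherwise the identity projector works. Let $A=G+\Xi$ be the mean of the first batch. Then $\mathbb E\langle\Xi,X\rangle^2\le v\|X\|_F^2$ for every fixed $X$. Put
$$\lambda=\frac{sqv}{r},\qquad\Omega=A^\top(AA^\top+\lambda I_p)^{-1/2},$$
so that $\|\Omega\|_{\rm op}\le1$. For a fresh $Z$, the $p\times p$ matrix $Y=Z\Omega$ has $\mathbb EYY^\top\preceq p\tau^2I_p$ and $\mathbb EY^\top Y\preceq p\tau^2I_p$, by (5). The second batch therefore gives $\hat Y$ with
$$\mathbb E\|\hat Y-G\Omega\|_{\rm op}^2\le Cvp\log2p.$$
Let $\Pi$ project onto the top $2s$ left singular vectors of $\hat Y$. Set $\Delta=G-\Pi G$ and $\nu=\|\Delta\Omega\|_{\rm op}$.

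**Bounding $\nu$.** Let $\Pi_0$ project onto the top $s$ left singular vectors of $G$, and let $H=G-\Pi_0G$. Then $\|H\|_{\rm op}\le s^{-1/2}$ and $\|H\|_F\le1$. Weyl's inequality gives
$$\nu\le\sigma_{2s+1}(G\Omega)+2\|\hat Y-G\Omega\|_{\rm op},\qquad \sigma_{2s+1}^2(G\Omega)\le\sigma_{s+1}^2(H\Omega)\le\|H\Omega\|_F^2/s.$$
Also $\|H\Omega\|_F^2\le\min(1,\|HA^\top\|_F^2/\lambda)$. Since $HA^\top=HH^\top+H\Xi^\top$, we have $\mathbb E\|HA^\top\|_F^2\le1/s+pv$. Therefore
$$\mathbb E\nu^2\le\frac2s\min\Big(1,\frac{1/s+pv}{\lambda}\Big)+Cvp\log2p. \tag{6}$$

**Bounding the singular values of $\Delta$.** Let $(d_i,u_i,w_i)$, $i\le r$, be the leading singular triples of $\Delta$, omitting those with $d_i=0$. Since $\Pi u_i=0$, we have $G^\top u_i=d_iw_i$. Define
$$x_i=\Pi_0u_i,\qquad e_i=|x_i^\top\Xi w_i|,\qquad f_i=\|\Xi^\top x_i\|.$$
The vectors $G^\top x_i$ and $H^\top u_i$ are orthogonal and sum to $d_iw_i$. It follows that $\|A^\top x_i\|\le d_i+f_i$ and
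$$u_i^\top\Delta A^\top x_i=d_i\,w_i^\top A^\top x_i\ge d_i(d_i-s^{-1/2}-e_i).$$
On the other hand, $A^\top x_i=\Omega(AA^\top+\lambda I_p)^{1/2}x_i$, so the left side is at most $\nu(d_i+f_i+\sqrt\lambda)$. The inequality $d^2\le d\alpha+\beta$ implies $d^2\le\alpha^2+2\beta$. Hence
$$d_i^2\le(s^{-1/2}+e_i+\nu)^2+2\nu(f_i+\sqrt\lambda).$$

By orthonormality of the $u_i$, we have $\mathbb E\sum_i f_i^2\le\mathbb E\|\Pi_0\Xi\|_F^2\le sqv=r\lambda$. The $w_i$ lie in the row space of $G$, a fixed space of dimension at most $p$. So in the same way $\mathbb E\sum_i e_i^2\le spv$. Summing and applying Cauchy–Schwarz,
$$\mathbb E\sum_i d_i^2\le3\Big(\frac rs+spv+r\,\mathbb E\nu^2\Big)+4\sqrt{r^2\lambda\,\mathbb E\nu^2}.$$
By (6),
$$r\,\mathbb E\nu^2\le\frac{2r}s+Crvp\log2p,\qquad r^2\lambda\,\mathbb E\nu^2\le2\Big(\frac rs\Big)^2+2\,\frac rs\,rpv+Crs\,pq\,v^2\log2p.$$
The claim follows because $r\le s$ and $p\le\sqrt{pq}$. □

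## C Proof of Lemma 3

Random maps acting on single modes are a standard sketching tool [18]. We choose their sizes from a partial trace, in a way that resembles quantum state merging [19]. Write $\|\cdot\|_*$ for $\|\cdot\|_{\mathbf r^*}$.

**One Gaussian map.** Let $S$ be a $t\times m_k$ matrix with independent $\mathcal N(0,1/t)$ entries, acting on mode $k$. We claim that every tensor $X$ satisfies
$$\|X\|_*^2\le2^K\,\mathbb E\|SX\|_*^2. \tag{7}$$
Choose $W$ with $\|W\|_{\mathbf r}\le1$ and $\langle X,W\rangle=\|X\|_*$. Since $\mathbb ES^\top S$ is the identity, $S$ preserves inner products in expectation.

In any unfolding, $S$ acts on one side only. It thus maps a rank-one term to a term of rank at most one with the same mean squared norm. The singular value decomposition and Minkowski's inequality give $\mathbb E\|(SW)_{(I')}\|_{\rm tr}^2\le\|W_{(I')}\|_{\rm tr}^2$ for every $I'$. Bounding a maximum by a sum, we get $\mathbb E\|SW\|_{\mathbf r}^2\le2^K$. Now (7) follows from $\|X\|_*=\mathbb E\langle SX,SW\rangle$ and Cauchy–Schwarz.

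**The construction.** We use induction on $|I|$. For $I=\emptyset$, take the identity. Otherwise choose $k\in I$, put $J=I\setminus\{k\}$, and form the partial trace
$$\rho=\sum_{j=1}^{m_k}(e_j^\top\otimes \mathrm{Id})\,\Pi\,(e_j\otimes \mathrm{Id}).$$
This operator on $\mathbb R^{m_J}$ has eigenvalues in $[0,m_k]$ and trace at most $s$. Let $\Pi_0$ be its spectral projector for $[0,1]$. For $l\ge1$, let $\Pi_l$ be its spectral projector for $(2^{l-1},2^l]$. The number $g$ of nonzero projectors is at most $C\log2N$.

Choose one of the nonzero $\Pi_l$ uniformly. Put $t=\min(2^l,m_k)$, draw $S$ as above, and let
$$F=(S\otimes\Pi_l)\,\Pi.$$
Since $G=\Pi G=\sum_l\Pi_lG$, the triangle inequality and (7) give
$$\|G\|_*^2\le2^Kg^2\,\mathbb E\|FG\|_*^2. \tag{8}$$

**The norm of $F$.** Given $l$, the matrix $F$ is a Gaussian series with coefficients $B_{ij}=t^{-1/2}(e_ie_j^\top\otimes\Pi_l)\Pi$. These satisfy
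$$\sum_{i,j}B_{ij}^\top B_{ij}=\Pi(\mathrm{Id}\otimes\Pi_l)\Pi\preceq\mathrm{Id},\qquad\sum_{i,j}B_{ij}B_{ij}^\top=t^{-1}\,\mathrm{Id}\otimes\Pi_l\rho\Pi_l\preceq\mathrm{Id}.$$
A $d_1\times d_2$ Gaussian series with these two bounds has operator norm above $u$ with probability at most $(d_1+d_2)e^{-u^2/2}$ [16]. Therefore
$$\gamma:=\mathbb E\big[\|F\|_{\rm op}^2\,\mathbf 1\{\|F\|_{\rm op}>u\}\big]\le2N(u^2+2)e^{-u^2/2}.$$
Take $u=C\sqrt{\log2N}$ large enough that $2^Kg^2\gamma\sqrt N\le1/2$. Let $\Phi_1=F/u$ if $\|F\|_{\rm op}\le u$, and let $\Phi_1=0$ otherwise. By (3),
$$\mathbb E\|FG\|_*^2\le u^2\,\mathbb E\|\Phi_1G\|_*^2+\gamma\sqrt N\,\|G\|_*^2.$$
Substituting into (8) gives $\|G\|_*^2\le C(\log2N)^3\,\mathbb E\|\Phi_1G\|_*^2$.

**The induction step.** Mode $k$ now has size $t$. The columns of $(\Phi_1G)_{(J)}$ lie in a known subspace of dimension at most $2s/t$, and $2s/t\ge1$:

- If $l\ge1$, this subspace is the range of $\Pi_l$, and $1\le\operatorname{rank}\Pi_l\le s/2^{l-1}\le2s/t$.
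- If $l=0$, then $t=1$. The subspace is the range of $F$, which has dimension at most $s$.

Apply the induction hypothesis to $J$ and this subspace, and compose the resulting map with $\Phi_1$. The final box has $m'_I\le t\cdot2^{|J|}\cdot2s/t=2^{|I|}s$. The total factor is at most $\Gamma_1=(C\log2N)^{3K}$. □

## D Proof of Lemma 4

Let $h$ be a positive integer to be chosen, and put $c=2^Kh$ and $D=(8c)^K\psi$. By Lemma 1(a), $\Psi(c\mathbf r)\le D$ for all $\mathbf r\in\mathcal R_\psi$. Every step below uses fresh batches.

**One pass.** Fix $\mathbf r\in\mathcal R_\psi$. Start with the full box and $\Phi=\mathrm{Id}$. While the current box $\mathbf m$ has a binding set for the profile $c\mathbf r$, do the following.

1. Choose a binding $I$ with the smallest $r_I$, oriented so that $m_I\le m_{I^c}$.
2. Apply Lemma 2 to $(\Phi Z)_{(I)}$ with $r=r_I$ and $s=hr_I$, obtaining $\Pi$.
3. Apply Lemma 3 to $\Pi$, obtaining $\mathbf m'$ and $\Phi'$. Replace $\mathbf m$ by $\mathbf m'$ and $\Phi$ by $\Phi'\Pi\Phi$.

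After this round, $m'_I\le2^{K-1}\cdot2hr_I=cr_I$. Boxes only shrink, so $I$ is never binding again. There are thus at most $2^{K-1}$ rounds.

Definition (1) is used twice. In each round, $s\sqrt M\le cr_I\sqrt M\le\Psi(c\mathbf r)\le D$. At the end no set is binding, so the final volume, and hence the rank of $\Phi$, is at most $D$.

Write $G_{\rm old}$ and $G_{\rm new}$ for the values of $\Phi G$ before and after a round. Split $G_{\rm old}$ into $\Pi G_{\rm old}$ and the remainder. Apply Lemma 3 to the first part, and (3) with Lemma 2 to the second. Conditionally on the past,
$$\|G_{\rm old}\|_{\mathbf r^*}^2\le2\Gamma_1\,\mathbb E\|G_{\rm new}\|_{\mathbf r^*}^2+C\big(1/h+vD\log2N\big).$$
This also holds for an idle round, so we can iterate it exactly $2^{K-1}$ times. For a factor $\Gamma_2$ that does not depend on $h$, the final map satisfies
$$\|G\|_{\mathbf r^*}^2\le\Gamma_2\big(\mathbb E\|\Phi G\|_F^2+1/h+vD\big). \tag{9}$$

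**Repeated passes.** We build increasing subspaces $\mathcal L_j$ of the tensor space, starting from $\mathcal L_0=\{0\}$. Let $P_j$ project onto $\mathcal L_j$, and put $G_j=G-P_jG$. For each $\mathbf r\in\mathcal R_\psi$, run one pass on $Z-P_jZ$. Form $\mathcal L_{j+1}$ by adding to $\mathcal L_j$ the ranges of the adjoints of all the resulting maps.

Each of these maps satisfies
$$\|\Phi G_j\|_F^2\le\|P_{j+1}G_j\|_F^2=\|G_j\|_F^2-\|G_{j+1}\|_F^2.$$
Apply (9) conditionally on $\mathcal L_j$, maximize over $\mathbf r$, and take expectations:
$$\mathbb E\|G_j\|_{\psi^*}^2\le\Gamma_2\big(\mathbb E\|G_j\|_F^2-\mathbb E\|G_{j+1}\|_F^2+1/h+vD\big).$$
The differences telescope, and $\|G\|_F\le1$. For $j$ uniform in $\{0,\dots,h-1\}$, we therefore have $\mathbb E\|G_j\|_{\psi^*}^2\le\Gamma_2(2/h+vD)$.

Return $\hat G=P_j\bar Z$, where $\bar Z$ is the mean of one more batch. Since $\dim\mathcal L_j\le h|\mathcal R|D$, we have $\mathbb E\|\hat G-P_jG\|_F^2\le vh|\mathcal R|D$.

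Choose $h=\lceil16\Gamma_2/\epsilon^2\rceil$, and choose $b$ so that $vh|\mathcal R|D\le\epsilon^2/8$. Then
$$\mathbb E\|\hat G-G\|_{\psi^*}^2\le2\cdot\frac{\epsilon^2}4+2\cdot\frac{\epsilon^2}8\le\epsilon^2,\qquad \mathbb E\|\hat G\|_F^2\le1+\frac{\epsilon^2}8.$$
The algorithm uses $\tilde O(\epsilon^{-2})$ batches, each of size $\tilde O(\tau^2\psi\,\epsilon^{-2K-4})$. □

## E Proof of Theorem 1

We apply Lemma 4 at nearly constant accuracy to a shrinking residual, so its dependence on $\epsilon$ costs only logarithms. Trace norm minimization keeps the residual in a small ball of $\|\cdot\|_{\mathbf r}$.

**The estimator.** Let $J=\lceil\log_2N\rceil$, and split the sample into $J+2$ parts of size $T_0=\lfloor T/(J+2)\rfloor$. Let $Y_0$ be the mean of the first part, and put
$$\eta_j=10\cdot2^{-j}\sigma\sqrt{N/T_0},\qquad a=12\cdot2^K,\qquad\theta=\frac1{64a}.$$
For each $\mathbf r\in\mathcal R$, run the following stages for $j=0,\dots,J-1$. Each stage uses a new part of the sample, which is shared by all profiles.

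1. Let $V$ minimize $\sum_I\|V_{(I)}\|_{\rm tr}/\sqrt{r_I}$ subject to $\|V-Y_j\|_F\le2\eta_j$.
2. Apply Lemma 4 to $(Z-V)/(3\eta_j)$, with $\psi=\Psi(\mathbf r)$, $\tau^2=1+\sigma^2/\eta_j^2$ and $\epsilon=\theta/(30\sqrt J)$. Let $H$ be $3\eta_j$ times the output. Stop the run if this step needs more than $T_0$ samples.
3. Let $\hat\Delta$ be the Euclidean projection of $H$ onto $\{\|\cdot\|_{\mathbf r}\le a\eta_j\}$. Put $Y_{j+1}=V+\hat\Delta$.

Finally, let $\hat G$ be the projection of the mean of the last part onto the span of all iterates from all runs.

**One stage halves the error.** Fix an admissible $W$ that attains the infimum within a factor of two, and put $\xi=\|W-G\|_F$. Consider the run whose $\mathbf r$ is the profile of $W$ rounded up to powers of two. Thus $\Psi(\mathbf r)\le4^K\Psi(W)$. Suppose that $\|Y_j-G\|_F\le\eta_j$ and
$$\xi\le\theta\eta_j,\qquad\eta_j^2\ge\sigma^2\Gamma\Psi(W)/T. \tag{10}$$
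Then $W$ is feasible in step 1. With $\Delta=W-V$, we have $\|\Delta\|_F\le4\eta_j$ and $\|G-V\|_F\le3\eta_j$.

As in [21], split $\Delta_{(I)}$ into the part orthogonal to both the row and column spaces of $W_{(I)}$, and a remainder. The remainder has rank at most $2r_I$ and Frobenius norm at most $\|\Delta\|_F$. This gives
$$\|V_{(I)}\|_{\rm tr}\ge\|W_{(I)}\|_{\rm tr}+\|\Delta_{(I)}\|_{\rm tr}-2\sqrt{2r_I}\,\|\Delta\|_F.$$
Divide by $\sqrt{r_I}$, sum over $I$, and use the minimality of $V$. We obtain $\|\Delta\|_{\mathbf r}\le a\eta_j$.

The input in step 2 satisfies (5). If $\Gamma$ is large enough, then (10) and $T\ge\Gamma\Psi(W)$ ensure that $T_0$ samples suffice. By Markov's inequality, $\|H-(G-V)\|_{\mathbf r^*}\le\theta\eta_j$ except with probability $1/(100J)$. When this bound holds, $\|H-\Delta\|_{\mathbf r^*}\le2\theta\eta_j$. The optimality condition for the projection then gives
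$$\|\hat\Delta-\Delta\|_F^2\le\langle H-\Delta,\hat\Delta-\Delta\rangle\le4a\theta\eta_j^2=\eta_j^2/16.$$
Hence $\|Y_{j+1}-G\|_F\le\eta_j/4+\xi\le\eta_{j+1}$.

**Conclusion.** By Markov's inequality, $\|Y_0-G\|_F\le\eta_0$ with probability at least $0.99$. Let $j$ be the first index at which (10) fails, or $J$ if there is no earlier one. With probability at least $0.98$,
$$\|Y_j-G\|_F^2\le\eta_j^2\le C\big(\xi^2+\sigma^2\Gamma\Psi(W)/T\big).$$
The final span contains $Y_j$ and has dimension at most $(J+1)|\mathcal R|$. By Pythagoras' theorem and Markov's inequality, with conditional probability at least $0.99$,
$$\|\hat G-G\|_F^2\le\|Y_j-G\|_F^2+100(J+1)|\mathcal R|\,\sigma^2/T_0.$$
The last term is at most $\sigma^2\Gamma/T$ when $\Gamma$ is large enough. □

## F Proof of Theorem 2

Rescale so that $\Lambda=B=1$. Let $J=\lceil8/\epsilon^2\rceil$, $\gamma=(2J)^{-1/2}$ and $W_1=0$.

At step $t$, let $Z=\ell'(\langle X,W_t\rangle,y)X$, where $\ell'$ is a subgradient. This tensor satisfies (5) with $\tau=1$, and its mean $G_t$ is a subgradient of $L$ at $W_t$. Obtain $\hat G_t$ from Lemma 4 with accuracy $\epsilon/4$ and fresh examples. Let $W_{t+1}$ be the Euclidean projection of $W_t-\gamma\hat G_t$ onto the unit ball of $\|\cdot\|_\psi$.

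For any $W$ in this ball, telescoping the squared distances to $W$ gives [22]
$$\sum_{t\le J}\langle\hat G_t,W_t-W\rangle\le\frac1{2\gamma}+\frac\gamma2\sum_{t\le J}\|\hat G_t\|_F^2.$$
By convexity, $L(W_t)-L(W)\le\langle\hat G_t,W_t-W\rangle+2\|\hat G_t-G_t\|_{\psi^*}$. The average $\hat W$ of $W_1,\dots,W_J$ therefore satisfies
$$\mathbb EL(\hat W)-L(W)\le\sqrt{2/J}+\epsilon/2\le\epsilon.$$
The number of examples is $J$ times that of Lemma 4. □

## G Proof of Theorem 3

Suppose that such an algorithm exists. Fix an integer $u\ge K+6$ such that $u\eta\ge K+7$ and $ut$ is an integer. Take $n=w^u$ and let $w\to\infty$. Then $n^{-\eta}\le w^{-K-7}$.

**The box.** Let $\mathbf m$ maximize (1) among boxes whose sides are powers of $w$. All comparisons are between exponents, so the exponents of $\mathbf m$ can be chosen independently of $w$.

Rounding the sides of any box down to powers of $w$ creates no new binding set and loses at most a factor $w^K$ in volume. Hence $R(\mathbf m)\sqrt M\ge w^{-K}\Psi$. Since $\Psi\ge\sqrt N\ge w^u$, we have $M=w^k$ for a fixed $k\ge6$.

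Let $R$ be the largest integer power of $w$ not exceeding $\max(1,w^{-3}R(\mathbf m))$. Then
$$R\le R(\mathbf m),\qquad R\le w^{-3}\sqrt M,\qquad R\sqrt M\ge w^{-K-4}\Psi. \tag{11}$$

**The signal.** Identify the box with $[w]^k$ by writing its indices in base $w$. Put $(A,A')=\langle A,A'\rangle/M$ and $\lambda=\log w$. For independent spikes $S_1,\dots,S_R$, let
$$U=\frac{S_1+\dots+S_R}{\lambda\sqrt R}.$$
As a $K$-way tensor, $U$ satisfies $\operatorname{rank}U_{(I)}\le\min(R,m_I,m_{I^c})\le r_I$ for every $I$. In case (i), extend it to the full dimensions by zeros. In cases (ii) and (iii), extend it by ignoring the remaining digits of each index. Neither extension changes a rank.

Let $\mathcal E$ be the event that $\|U\|_\infty\le1$ and that the Gram matrix with entries $(S_a,S_b)$ has all its eigenvalues in $[1/2,2]$. This event has probability $1-o(1)$. The first condition follows from Hoeffding's inequality and a union bound. The second follows because the off-diagonal part has expected squared Frobenius norm at most $R^2/M\le w^{-6}$. On $\mathcal E$ we have $(U,U)\ge1/(2\lambda^2)$.

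In case (i), set $T=M$. In all cases define
$$\theta^2=w^{-2}\min(1,R\sqrt M/T),\qquad\delta=\theta/\sqrt R,\qquad W^*=\theta U.$$
Thus $\delta$ is a fixed negative power of $w$, and $T\delta^2\le w^{-2}\sqrt M$.

**Simulation.** Given data about $S_1$ at level $\delta$, draw the other spikes ourselves and put $U'=(S_2+\dots+S_R)/(\lambda\sqrt R)$.

In cases (ii) and (iii), turn each pair $(i,z)$ into a label $y\in\{\pm1\}$ with conditional mean $z/\lambda+\theta U'_i$, and draw the remaining digits uniformly. On $\mathcal E$ this mean lies in $[-1,1]$ for large $w$. Outside $\mathcal E$, clip it.

In case (i), divide the Gaussian observation by $\lambda$, add $\theta U'$, and pad with zeros. Then add independent noise to bring the variance of each entry to one.

On $\mathcal E$, the simulated input has exactly the required law for $W^*$.

**The output correlates with $S_1$.** We convert the output into a function $f:[w]^k\to[-1,1]$. Suppose that $\mathcal E$ holds and the algorithm succeeds.

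In cases (i) and (ii), clip $\hat W/\theta$ to $[-1,1]$. Then restrict it to the box in case (i), or average it over the remaining digits in case (ii). The assumed guarantee and (11) give $(f-U,f-U)\le w^{-1}$.

In case (iii), clip $\hat W$, which cannot increase its risk, and average over the remaining digits. The clipped predictor has risk $1-\theta(f,U)$, and the comparator $U$ has risk $1-\theta(U,U)$. By (11), the assumed guarantee gives $(f,U)\ge(U,U)-w^{-1}$.

So in every case, for large $w$, with probability at least $0.8$ the event $\mathcal E$ holds and $(f,U)\ge1/(4\lambda^2)$. The numbers $c_a=(f,S_a)$ then satisfy
$$\sum_ac_a\ge\frac{\sqrt R}{4\lambda},\qquad\sum_ac_a^2\le2.$$
Put $\zeta=1/(8\lambda\sqrt R)$. The terms with $c_a\ge\zeta$ sum to at least $\sqrt R/(8\lambda)$. By Cauchy–Schwarz, there are at least $R/(128\lambda^2)$ of them. Both $\mathcal E$ and the law of the input on $\mathcal E$ are symmetric in the spikes, so
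$$\Pr\{(f,S_1)\ge\zeta\}\ge\frac1{160\lambda^2}.$$

**The test.** Let $S$ be the unknown spike. Repeat the procedure $\lceil\lambda^3\rceil$ times on fresh data. Each time, multiply the data entrywise by a new random spike, and multiply the resulting $f$ by that same spike. Given $S$, the repetitions are independent and each has a uniformly random $S_1$. With probability $1-o(1)$, some output satisfies $(f,S)\ge\zeta$.

In cases (ii) and (iii), compute for each output the average of $zf(i)$ over $\lceil wR/\delta^2\rceil$ further pairs. In case (i), compute $(f,Y)$ for one further Gaussian observation $Y$, noting that $M\ge wR/\delta^2$ by (11). Each statistic has mean $\delta(f,S)$ in the planted case and mean zero under the null. Its variance is at most $\delta^2/(wR)$.

Declare that a spike is present if some statistic exceeds $\delta\zeta/2$. By Chebyshev's inequality and a union bound, this last step errs with probability $O(\lambda^5/w)=o(1)$.

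In cases (ii) and (iii), the test uses at most $w^{-1}\sqrt M/\delta^2$ pairs for large $w$. In case (i), one observation at level $\sqrt w\,\delta$ yields $w$ independent observations at level $\delta$, as in Corollary 1, and these suffice. In both models the resulting parameters satisfy $\alpha-2\beta=k/2-1$. This contradicts the Hypothesis. □
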